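# A Short Convergence Proof for the Restricted Additive Schwarz Method for Complementarity Problems with an M-Matrix

Claude

*Autonomous unpublished manuscript*

### Abstract

We give a short proof of the global convergence theorem of Xu, Huang, Xie and Sun for the restricted additive Schwarz method (RAS) with exact local solves. The problem is a nonlinear complementarity problem (NCP) with a nonsingular $M$-matrix and a continuous, nondecreasing source term that acts componentwise. The nonnegativity of the error bound matrix, the componentwise error estimate and the weighted max-norm contraction are obtained as three cases of one elementary comparison lemma. No matrix splittings or block computations are needed. A fourth case gives the effect of overlap on the bound.

*Mathematics subject classification:* 65N55, 65K15, 90C33

*Key words:* Nonlinear complementarity problem, Restricted additive Schwarz method, Discrete maximum principle, Weighted max norm.

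## 1. Introduction

Given $\phi\in R^n$, the NCP studied here asks for a vector $u\in R^n$ with

$$u\ge\phi,\qquad F(u)\ge0,\qquad (u-\phi)^TF(u)=0, \tag{1.1}$$

where $F(u)=Au+f(u)$. Throughout, $A=(a_{jl})$ is a nonsingular $M$-matrix, that is, $a_{jl}\le0$ for $j\ne l$ and $A^{-1}\ge0$. The source term has the form $f(u)=(f_1(u_1),\dots,f_n(u_n))^T$, with each $f_j$ continuous and nondecreasing on $[\phi_j,\infty)$. Discretized obstacle problems with a reaction term lead to problems of this form.

Cai and Sarkis [4] introduced RAS for sparse linear systems, and Frommer and Szyld [7] developed its weighted max-norm theory for $M$-matrices. For complementarity problems, weighted max-norm estimates for additive Schwarz methods were given in [13] and [8]. Related multisplitting results can be found in [1, 2, 9]. Xu, Huang, Xie and Sun [12, Theorem 3.1] proved that the RAS errors for (1.1) are bounded componentwise by means of a nonnegative matrix of weighted max-norm less than one. Their proof passes through seven lemmas. It identifies the exact solution as a solution of the local problems, derives a block inequality, inverts it, and reassembles the blocks. Then it uses $M$-splittings to study the resulting matrix.

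The aim of this paper is a simpler proof of that theorem. We state a discrete maximum principle under the hypothesis $z_j(Az)_j\le0$, which holds both for solutions of homogeneous linear problems and for differences of solutions of complementarity problems. The linear and nonlinear parts of the theorem then become the same statement, applied to different pairs of vectors. The steps listed above are no longer needed, and neither is the theorem that principal submatrices of $M$-matrices are $M$-matrices. The proof relies on no cited result.

The tools themselves are classical. Raising a barrier until it touches is the usual way to prove a discrete maximum principle (see [3] for the related theory of $M$-matrices). The use of maximum principles for Schwarz methods goes back to Schwarz and was developed by Lions [10]. What we contribute is the reduction of the whole theorem to one such comparison.

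Section 2 describes the method, and Section 3 proves the theorem. Section 4 treats overlap. Section 5 gives two examples that settle how the statement in [12] must be read, and Section 6 concludes.

## 2. Restricted Additive Schwarz Method

Inequalities and absolute values are understood componentwise. Fix any vector $e>0$ and put $\omega=A^{-1}e$. Since $A^{-1}$ is nonnegative and has no zero row,

$$\omega>0,\qquad A\omega=e>0 .$$

Let $S=\{1,\dots,n\}$. For a nonempty set $J\subseteq S$ and any $u\in R^n$, the *local problem on $J$ with data $u$* is to find $y\in R^n$ such that $y_j=u_j$ for $j\notin J$ and, for $j\in J$,

$$y_j\ge\phi_j,\qquad F_j(y)\ge0,\qquad (y_j-\phi_j)F_j(y)=0. \tag{2.1}$$

The case $J=S$ is (1.1).

Partition $S$ into nonempty sets $S_{1,0},\dots,S_{m,0}$, and let $S_{i,0}\subseteq S_{i,1}\subseteq\cdots\subseteq S$ be their enlargements. The overlap level $\delta\ge0$ is fixed. Let $E_{i,\delta}$ be the diagonal matrix with ones in the positions of $S_{i,\delta}$ and zeros elsewhere, so that $\sum_iE_{i,0}=I$.

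**Algorithm 2.1 (RAS).** Choose any $u^0\in R^n$. For $k=0,1,\dots$, carry out the following.

*Substep 1.* For $i=1,\dots,m$, find the solution $y^{k,i}$ of the local problem on $S_{i,\delta}$ with data $u^k$.

*Substep 2.* Set $u^{k+1}=\sum_{i=1}^mE_{i,0}\,y^{k,i}$.

This is Algorithm 2.1 of [12], where the local unknown is the restriction of $y^{k,i}-u^k$ to $S_{i,\delta}$ and the update reads $u^{k+1}=u^k+\sum_iE_{i,0}(y^{k,i}-u^k)$. Writing RAS in terms of local solutions is standard; see [5, 6].

Solvability is taken for granted in [12]. For completeness we include the usual least-element argument (cf. [11]). Uniqueness is shown in Section 3.

**Lemma 2.1.** *Every local problem has a solution. In particular, (1.1) has a solution.*

*Proof.* Let $K$ be the set of vectors $v$ that agree with $u$ outside $J$ and satisfy $v_j\ge\phi_j$ and $F_j(v)\ge0$ for $j\in J$. For $j\in J$ we have $\sum_{l\in J}a_{jl}\omega_l\ge e_j>0$. Hence the choice $v_j=\phi_j+t\omega_j$ on $J$ gives a point of $K$ for large $t$. As $K$ is closed and bounded below, $\sum_jv_j$ attains its minimum over $K$ at some $y$.

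Suppose that $y_j>\phi_j$ and $F_j(y)>0$ for some $j\in J$. A small decrease of $y_j$ preserves both inequalities and does not decrease any other $F_l$, $l\in J$. This contradicts minimality, so (2.1) holds on $J$. $\square$

## 3. Global Convergence of RAS

**Definition 3.1.** The weighted max-norm of $x\in R^n$ is $\|x\|_\omega=\max_j|x_j|/\omega_j$. The induced matrix norm is denoted in the same way.

For a matrix $T\ge0$ we have $|Tx|\le\|x\|_\omega T\omega$, with equality at $x=\omega$. Therefore

$$\|T\|_\omega=\max_j\,(T\omega)_j/\omega_j . \tag{3.1}$$

The first lemma is the familiar monotonicity of complementarity conditions.

**Lemma 3.1.** *If $y$ and $y'$ both satisfy (2.1) at an index $j$, then $z=y-y'$ satisfies $z_j(Az)_j\le0$.*

*Proof.* Since $f_j$ is nondecreasing,

$$z_j(Az)_j\le z_j\big(F_j(y)-F_j(y')\big)=-(y_j-\phi_j)F_j(y')-(y'_j-\phi_j)F_j(y)\le0.\qquad\square$$

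**Lemma 3.2 (Comparison).** *Let $J\subseteq S$, and let $z,w\in R^n$ satisfy*

$$z_j(Az)_j\le0\le(Aw)_j\quad(j\in J),\qquad |z_j|\le w_j\quad(j\notin J).$$

*Then $|z|\le w$, and $|z_j|<w_j$ at every $j\in J$ with $(Aw)_j>0$.*

*Proof.* Let $t$ be the least nonnegative number with $|z|\le w+t\omega$. Suppose that equality holds at some $j\in J$. As $z_j(Az)_j\le0$, we may replace $z$ by $-z$ if necessary and assume $z_j\ge0\ge(Az)_j$. The vector $v=w+t\omega-z$ is then nonnegative and $v_j=0$. So $(Av)_j=\sum_{l\ne j}a_{jl}v_l\le0$, which gives

$$(Aw)_j+te_j\le(Az)_j\le0 .$$

Thus equality at an index $j\in J$ forces $t=0$ and $(Aw)_j=0$.

If $t$ were positive, its minimality would give equality at some index, and this index would lie in $J$ because $|z|\le w$ outside $J$. Hence $t=0$, and both assertions follow. $\square$

Let $R_J$ be the restriction to the components in $J$, and let $A_J=R_JAR_J^T$. The case $w=0$ of Lemma 3.2 shows that all our objects are well defined. Taking for $z$ the difference of two solutions, and using Lemma 3.1, we see that each local problem has only one solution. The same is then true of (1.1). Taking $z=R_J^Tx$ with $A_Jx=0$, we see that $A_J$ is nonsingular.

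Put $P_J=I-R_J^TA_J^{-1}R_JA$. Then $R_JAP_J=0$, and for every $x\in R^n$,

$$(AP_Jx)_j=0\quad(j\in J),\qquad (P_Jx)_j=x_j\quad(j\notin J). \tag{3.2}$$

The error bound matrix is

$$T_\delta=\sum_{i=1}^mE_{i,0}P_{S_{i,\delta}}=I-\sum_{i=1}^mE_{i,0}E_{i,\delta}M_{i,\delta}^{-1}A. \tag{3.3}$$

The second expression only translates the first into the notation of [12], where this matrix is called $T_\theta$ (see Example 5.2). There $M_{i,\delta}$ is $A$ with the entries coupling $J=S_{i,\delta}$ and its complement set to zero, so that $E_{i,\delta}M_{i,\delta}^{-1}=R_J^TA_J^{-1}R_J$.

**Theorem 3.1** ([12, Theorem 3.1]). *Let $A$ be a nonsingular $M$-matrix, and let $f$ act componentwise, with each $f_j$ continuous and nondecreasing on $[\phi_j,\infty)$. Let $\bar u$ be the solution of (1.1), let $\{u^k\}$ be produced by Algorithm 2.1, and put $\varepsilon^k=u^k-\bar u$. Then*

$$T_\delta\ge0,\qquad |\varepsilon^{k+1}|\le T_\delta|\varepsilon^k| .$$

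*For every $\omega=A^{-1}e$ with $e>0$, there is $\gamma\in(0,1)$ such that $\|T_\delta\|_\omega\le\gamma$. Consequently $\|\varepsilon^k\|_\omega\le\gamma^k\|\varepsilon^0\|_\omega$, and $u^k\to\bar u$ for every $u^0\in R^n$.*

*Proof.* Fix $i$, and write $J=S_{i,\delta}$ and $P=P_J$. We apply Lemma 3.2 to three pairs.

| | $z$ | $w$ | Conclusion |
|---|---|---|---|
| (a) | $0$ | $Px$, for any $x\ge0$ | $P\ge0$ |
| (b) | $y^{k,i}-\bar u$ | $P\lvert\varepsilon^k\rvert$ | $\lvert y^{k,i}-\bar u\rvert\le P\lvert\varepsilon^k\rvert$ |
| (c) | $P\omega$ | $\omega$ | $(P\omega)_j<\omega_j$ for $j\in J$ |

The hypotheses come from (3.2). Outside $J$, we have $w_j=x_j\ge0$ in (a), and $|z_j|=w_j$ in (b) and (c). On $J$, we have $(Aw)_j=0$ in (a) and (b), and $(Aw)_j=e_j>0$ in (c). Also on $J$, the product $z_j(Az)_j$ is zero in (a) and (c), and it is nonpositive in (b) by Lemma 3.1.

For $j\in S_{i,0}\subseteq J$, row $j$ of $T_\delta$ is row $j$ of $P$, and $u^{k+1}_j=y^{k,i}_j$. The sets $S_{i,0}$ cover $S$, so the three conclusions give

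$$T_\delta\ge0,\qquad|\varepsilon^{k+1}|\le T_\delta|\varepsilon^k|,\qquad T_\delta\omega<\omega .$$

By (3.1), $\|T_\delta\|_\omega<1$. Any $\gamma\in(0,1)$ with $\gamma\ge\|T_\delta\|_\omega$ now satisfies $\|\varepsilon^{k+1}\|_\omega\le\gamma\|\varepsilon^k\|_\omega$. $\square$

## 4. The Effect of Overlap on Algorithm 2.1

One more pair gives the overlap comparison of [7] and [12, Theorem 4.1], together with an explicit bound, which is the weighted max-norm of the point Jacobi matrix.

**Theorem 4.1.** *Let $A$ be a nonsingular $M$-matrix and let $\omega=A^{-1}e$ with $e>0$. For $\delta\ge\bar\delta\ge0$,*

$$\|T_\delta\|_\omega\le\|T_{\bar\delta}\|_\omega\le1-\min_j\frac{e_j}{a_{jj}\omega_j}. \tag{4.1}$$

*If in addition $\omega$ is an eigenvector of $T_{\bar\delta}$, then the spectral radii satisfy $\rho(T_\delta)\le\rho(T_{\bar\delta})$.*

*Proof.* Let $\emptyset\ne L\subseteq J\subseteq S$, and take $z=P_J\omega$ and $w=P_L\omega$. Case (c) above is valid for any nonempty index set, so $w\le\omega$, with equality outside $L$. The signs of the off-diagonal entries then give $(Aw)_j\ge(A\omega)_j>0$ for $j\notin L$, while $(Aw)_j=0$ for $j\in L$. Moreover, $Az$ vanishes on $J$, and $z=w=\omega$ outside $J$. Lemma 3.2 yields

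$$P_J\omega\le P_L\omega .$$

Use this for the inclusions $\{j\}\subseteq S_{i,\bar\delta}\subseteq S_{i,\delta}$, where $j\in S_{i,0}$. We obtain

$$(T_\delta\omega)_j\le(T_{\bar\delta}\omega)_j\le(P_{\{j\}}\omega)_j=\omega_j-e_j/a_{jj},$$

and (4.1) follows from (3.1). If $\omega$ is an eigenvector of $T_{\bar\delta}$, then by (3.1) its eigenvalue is $\|T_{\bar\delta}\|_\omega$. Hence $\rho(T_\delta)\le\|T_\delta\|_\omega\le\|T_{\bar\delta}\|_\omega=\rho(T_{\bar\delta})$. $\square$

## 5. Examples

Two points in the statement of [12] need interpretation. The examples show that the alternative readings would make it false. In both, $\delta=0$ and each $S_{i,0}$ consists of one index.

**Example 5.1.** The hypothesis on $f$ is written in [12] as $\partial f/\partial u\ge0$. We have read it as referring to a componentwise source term, as in all three test problems of that paper. It cannot mean only that the Jacobian is entrywise nonnegative or positive semidefinite. Take

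$$n=3,\qquad A=I,\qquad \phi=0,\qquad f_j(u)=u_1+u_2+u_3-4\quad(j=1,2,3).$$

The Jacobian of $f$ has both properties, and (1.1) has the unique solution $(1,1,1)^T$. But RAS started at $0$ alternates between $0$ and $(2,2,2)^T$.

**Example 5.2.** In the statement of [12, Theorem 3.1], the summands in the last expression of (3.3) appear between absolute value bars. The bars are absent from the statement of Lemma 3.7 of that paper and from its verification of nonnegativity, and they must be omitted. Indeed, for

$$A=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}\qquad\text{we have}\qquad T_0=\begin{pmatrix}0&1/2\\1/2&0\end{pmatrix},$$

whereas the formula with bars gives $-T_0$, which is not nonnegative.

## 6. Conclusion

For the NCP with a nonsingular $M$-matrix and a continuous, nondecreasing, componentwise source term, the convergence theorem for RAS with exact local solves follows from one sign inequality and one comparison lemma. The same lemma gives uniqueness, the invertibility of the local matrices and the monotonicity of the norm bound in the overlap. The only properties of $A$ that enter the argument are the signs of its off-diagonal entries and the existence of a vector $\omega>0$ with $A\omega>0$.
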